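# Memoryless Multirate Output Feedback Tolerates Any Given Denial-of-Service Fraction below One at Generic Sampling Periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much memory is needed to stabilize a controllable and observable linear plant under quantization and Denial-of-Service (DoS) attacks. It adopts the multirate protocol of Liu, Sun, Wang, Bullo, and Chen, in which attacks last whole sampling periods. For all but countably many sampling periods and any given attack fraction below one, a time-invariant memoryless output feedback with static logarithmic quantizers is shown to achieve global exponential stability at any prescribed rate. Outages may be arbitrarily long and frequent, and no observer, acknowledgment, or initial state bound is used. With a finite alphabet, exponential convergence is obtained from a memoryless encoder and a decoder that stores one integer, whose initial value is arbitrary. For almost every sampling period and exponentially unstable plants, the packet length has the optimal order as the attack fraction tends to one. Examples show that, in general, the feedback must be nonlinear and must depend on the attack fraction.

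**Index Terms:** Denial-of-Service attacks, quantization, static output feedback, acknowledgment-free protocol, self-synchronization.

## I. Introduction

A controller under DoS attacks receives measurements at times chosen by an adversary. De Persis and Tesi [2] gave stability conditions in terms of attack frequency and duration. Feng and Tesi [3] reached the largest possible tolerance in that framework, using an observer and a predictor. Limited data rates were treated in [4], [5] with zooming quantizers [6]. There the encoder and decoder keep identical copies of a quantization range, and acknowledgments (ACKs) keep the copies equal. Robustness to a small mismatch was studied in [7].

Liu, Sun, Wang, Bullo, and Chen [1] removed much of this machinery. They transmit inputs faster than outputs, by a factor equal to the controllability index, and use a deadbeat gain. Their state estimate then vanishes at the end of every period, so the controller acts as a memoryless generalized hold [8]. Two limitations remain. The quantization ranges must still start equal and stay equal, so the encoder must learn of every attack. The tolerance is also limited: in their example, the certified attack fraction is at most about 0.27, however fine the quantizers.

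We ask whether this loss of resilience is unavoidable without memory, and whether synchronization is needed at all. The difficulty is that one output sample does not determine the state, and a memoryless controller does not even know how long the last outage was. Our contributions are as follows. The first two use the protocol of [1] and exclude countably many sampling periods.

- **c1)** For every given attack fraction below one, a static output feedback with logarithmic quantizers on both channels achieves any prescribed exponential rate (Theorem 1). No controller tolerates more.
- **c2)** The same tolerance is achieved with a finite alphabet, a memoryless encoder, and one arbitrarily initialized counter at the decoder (Theorem 2). For almost every period and exponentially unstable plants, the packet length has optimal order in the attack fraction, even among ACK-based schemes with unlimited memory.
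- **c3)** For some plants, no linear memoryless law tolerates the fraction one half. For others, no single memoryless law handles all fractions below one.

The controller writes the recent outage lengths into the plant state and reads them back from the next output. Signaling through the plant is an established idea [11], [12], used there between devices with memory. Memoryless output feedback was studied by Leonov [9] and by Artstein and Weiss [10], with gains scheduled by a clock and without attacks. Our main task is self-stabilization in the sense of Dijkstra [13]. After a long outage, the output may resemble a message that was never written. We prove that the loop recovers within a number of successful transmissions that depends only on the plant order.

*Notation:* $|\cdot|$ is the maximum norm and $\|\cdot\|$ is the induced norm.

## II. Preliminaries and Problem Formulation

### A. Problem formulation

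Consider the plant
$$\dot x=Ax+Bu,\qquad y=Cx,\qquad x\in\mathbb R^n,\quad y\in\mathbb R^{n_y}.$$

**Assumption 1.** $(A,B)$ is controllable, $(C,A)$ is observable, and $A\ne0$.

If $A=0$, one output sample determines the state, so we leave this case aside.

Let $\eta$ be the controllability index of $(A,B)$. As in [1], the output is sampled with period $\Delta$, and the input is updated with period $\delta=\Delta/\eta$. Put $x_q=x(q\Delta)$ and $\Phi=e^{A\Delta}$. Then $x_{q+1}=\Phi x_q+\Gamma\mathbf u_q$, where $\mathbf u_q$ stacks the $\eta$ inputs of period $q$. For the periods considered below, $\Gamma$ has a right inverse $\Gamma^\dagger$. The controller chooses a *jump* $v_q\in\mathbb R^n$ and sends $\mathbf u_q=\Gamma^\dagger\Phi v_q$.

### B. Denial-of-Service attack

An attack blocks a channel for a whole period. Set $\sigma_q=0$ if either channel is blocked in period $q$, and $\sigma_q=1$ otherwise. The input is zero in a blocked period, so
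$$x_{q+1}=\Phi(x_q+\sigma_qv_q).\tag{1}$$
Let $S(q)=\sigma_0+\dots+\sigma_{q-1}$.

**Assumption 2 (DoS duration).** For some real $\kappa_d\ge0$ and $\nu_d>1$,
$$q-S(q)\le\kappa_d+q/\nu_d\qquad\text{for all }q\ge0 .$$

We write $\beta=1-1/\nu_d$. This is the duration bound of [1]. It permits outages of unbounded length, and we impose no frequency bound.

## III. Memoryless Control over Both Channels

A *memoryless law* is a fixed map $F:\mathbb R^{n_y}\to\mathbb R^n$. It carries nothing from one period to the next. We analyze the loop
$$x_{q+1}=\Phi\big(x_q+\sigma_qF(Cx_q+\xi_q)\big)+w_q,\qquad |\xi_q|,|w_q|\le\varepsilon|x_q|.\tag{2}$$
If $|F(y)|\le|y|/\varepsilon$, then (2) covers static logarithmic quantizers [14] on both channels. It suffices that their relative error be a small multiple of $\varepsilon^2$.

### A. Sampling period

Order the rows $C_1,\dots,C_{n_y}$ of $C$ so that $r:=C_1$ satisfies $rA\neq0$. This is possible because $CA=0$ and observability would force $A=0$. Define
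$$\mathcal V_k=\operatorname{span}\{C_lA^j:l\le k,\ j\ge0\},\qquad d_k=\dim\mathcal V_k-\dim\mathcal V_{k-1},\qquad d=d_1 .$$
The rows $C_kA^j$ with $j<d_k$ form a basis. Let $\pi(1),\dots,\pi(n)$ list each $k$ exactly $d_k$ times, in increasing order. For integers $t_1<\dots<t_n$, let $\mathcal O(t_1,\dots,t_n)$ be the matrix with rows $C_{\pi(j)}\Phi^{t_j}$.

For integers $t_0<\dots<t_d$, the rows $r\Phi^{t_j}$ lie in the $d$-dimensional space $\mathcal V_1$. Let $a_0,\dots,a_d$ be the signed maximal minors of their coordinate matrix. Then
$$\sum_{j=0}^da_j\,r\Phi^{t_j}=0,\qquad\text{and we set}\qquad\psi_l=\sum_{j>l}a_j\,r\Phi^{t_j-t_l}.\tag{3}$$
In particular, $\psi_0=-a_0r$ and $\psi_d=0$.

**Lemma 1.** *Under Assumption 1, there is a countable set $\mathcal E$ with the following property. If $\Delta\notin\mathcal E$, then $\operatorname{rank}\Gamma=n$, and for every integer $L\ge1$ there are $H\ge2L$ and $b\in\mathbb R^n$ with $|b|\le1$ such that, for all integer times in $[0,nL]$:*

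*(a) $\|C\|$, $\|\Phi^{\pm t}\|$, $\|\mathcal O^{-1}\|$, and $|a_j|$ are at most $H$;*

*(b) the numbers $\varphi_g:=r\Phi^gb$, $1\le g\le L$, are at distance at least $1/H$ from zero and from each other;*

*(c) $|\sum_{l\in I}\psi_lb|\ge1/H$ for every nonempty $I\subset\{0,\dots,d-1\}$.*

*For almost every $\Delta$, one can take $H\le e^{\gamma L}$ with $\gamma$ independent of $L$.*

*Proof.* Let $B_\delta=\int_0^\delta e^{As}B\,ds$. As $\delta\to0$, we have $(e^{A\delta}-I)^jB_\delta/\delta^{j+1}\to A^jB$. Hence some maximal minor of $\Gamma$ is a nonzero entire function of $\Delta$.

We next list four families of entire functions of $\Delta$. Each has a leading Taylor term $\kappa z\Delta^e$, where $z$ is a nonzero integer and $(\kappa,e)$, with $\kappa\ne0$, ranges over a finite set determined by the plant.

1. The determinant of $\mathcal O$. In the basis above, $\mathcal O$ is block triangular. Its $k$th diagonal block has entries $(t\Delta)^j/j!+O(\Delta^{d_k})$, $j<d_k$. Thus $z$ is a product of Vandermonde determinants.
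2. The minors $a_j$. By the same expansion, they share $(\kappa,e)$ and have $z=V\omega_j$, where $V=\prod_{l<j}(t_j-t_l)$ is taken over all pairs and $\omega_j=\prod_{l\ne j}(t_j-t_l)^{-1}$.
3. The sums $\sum_{l\in I}\psi_lb_0$ for nonempty $I\ne\{0\}$ as in (c). Here $b_0$ satisfies $rA^jb_0=0$ for $j<d-1$ and $rA^{d-1}b_0=1$. We obtain
$$z=V\sum_{l\in I}\sum_{j>l}\omega_j(t_j-t_l)^{d-1}.$$
The inner sum is the divided difference of $(\,\cdot-t_l)_+^{d-1}$ at $t_0,\dots,t_d$, which is the value of a B-spline at $t_l$. It is zero for $l=0$ and positive for $0<l<d$ [16]. Hence $z>0$.
4. An entry of $r(\Phi^g-\Phi^{g'})$, $g\ne g'$, at which $rA$ is nonzero. Here $z=g-g'$.

Let $\mathcal E$ collect the positive zeros of all these functions and of the minor of $\Gamma$. For $\Delta\notin\mathcal E$, every $\mathcal O$ is invertible, and the rows $r\Phi^g$, $r(\Phi^g-\Phi^{g'})$, and $\sum_{l\in I}\psi_l$ are nonzero.

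For a given $L$, the number $Z$ of these rows is polynomially bounded in $L$. If $b$ is uniform in the unit cube and $\varrho$ is such a row, then $|\varrho b|<\max_i|\varrho_i|/(2Z)$ has probability at most $1/(2Z)$. Some $b$ avoids all these events. This proves (a)–(c) for a finite $H$.

For the last claim, it suffices to bound the listed functions below by $e^{-O(L)}$. We use the Turán–Nazarov inequality [17]. If $p$ is a linear combination of $m$ exponentials $e^{\lambda_ks}$ and $E\subset[0,D]$ has positive measure, then
$$\sup_{[0,D]}|p|\le e^{D\max_k|\operatorname{Re}\lambda_k|}\Big(\frac{c_*D}{\operatorname{meas}E}\Big)^{m-1}\sup_E|p|,$$
where $c_*$ is an absolute constant. Letting exponents coalesce extends this to polynomial coefficients, with $m$ counting multiplicities.

Fix $D\ge1$. Each listed function $p$ has bounded $m$ and exponents of size $O(L)$, and $|p|\le e^{O(L)}$ on the complex disc of radius 2. Its leading Taylor term therefore dominates at $\Delta=e^{-\gamma_1L}$ for a large fixed $\gamma_1$. This gives $\sup_{[0,D]}|p|\ge e^{-O(L)}$. For a large fixed $\gamma_2$, the subset of $[0,D]$ where $|p|\le e^{-\gamma_2L}$ thus has measure at most $e^{-L}$. There are polynomially many functions for each $L$, so the Borel–Cantelli lemma finishes the proof. ∎

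From now on, $X\lesssim Y$ means $X\le H^cY$ with $c$ depending only on $n$, and $O(Y)$ denotes a quantity of norm $\lesssim Y$. We will use a parameter $\rho\le H^{-c_0}$. Only finitely many such estimates occur, and their exponents do not depend on $\rho$. We take $c_0=c_0(n)$ so large that, in each of them, $X\lesssim\rho Y$ implies $X\le Y/2$.

### B. Controller architecture

Fix $L$ and set
$$N=4n,\qquad R=N+3,\qquad K=R+n,\qquad\Lambda=\rho^{-K-1},\qquad\varepsilon=\Lambda^{-2}.$$
Note that $\varepsilon\le\rho^{K+R}$.

*Markers.* A *word* $h$ is a list of fewer than $n$ integers from $\{1,\dots,L\}$. It records gaps between successful transmissions. Let $h\circ g$ be $h$ with $g$ appended, unless this has length $n$, in which case $h\circ g$ is the empty word $\emptyset$.

Assign to the words distinct, equally spaced numbers $\theta_h\in[1,1+H^{-c_1}]$, with $\theta_\emptyset=1$. For large $c_1=c_1(n)$, Lemma 1 gives
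$$|\theta_h\varphi_g|\gtrsim1,\qquad|\theta_h\varphi_g-\theta_{h'}\varphi_{g'}|\gtrsim1\quad\text{if }(h,g)\ne(h',g'),\tag{4}$$
$$\Big|\sum_{l\in I}\theta_{h_l}\psi_lb\Big|\gtrsim1\quad\text{for all words }h_l\text{ and all }I\text{ as in (c)}.\tag{5}$$
Taking $I=\{d-1\}$ also shows that $|a_d|\gtrsim1$. The *marker* $(i,h)$ is the vector $\rho^i\theta_hb$, and $i\in\mathbb Z$ is its *level*.

*Deadbeat gains.* Let $h=(g_1,\dots,g_{j-1})$ and $g=g_j$. Put $t_l=g_1+\dots+g_l$ for $l\le j$, and $t_l=t_j+l-j$ for $l>j$. Let $o_j$ be the $j$th column of $\mathcal O(t_1,\dots,t_n)^{-1}$, and define
$$E_{h,g}\,y=\Phi^{t_j}o_j\,y_{\pi(j)},\qquad T_{h,g}=(I-E_{h,g}C)\Phi^g .$$
Both matrices have norm $\lesssim1$. If $h_0=\emptyset$ and $h_j=h_{j-1}\circ g_j$, then
$$T_{h_{n-1},g_n}\cdots T_{h_0,g_1}=0.\tag{6}$$
To see this, let $e_j=T_{h_{j-1},g_j}e_{j-1}$ and $\tilde e_j=\Phi^{-t_j}e_j$, with $t_0=0$. Then $\tilde e_j=\tilde e_{j-1}-o_jC_{\pi(j)}\Phi^{t_j}\tilde e_{j-1}$. By induction, the first $j$ rows of $\mathcal O$ annihilate $\tilde e_j$. Hence $\tilde e_n=0$.

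*The feedback.* Define the cells
$$\mathcal C(i,h,g)=\{y:|y-\rho^i\theta_hC\Phi^gb|\le\rho^{i+R}\}.$$
By (4), applied to the first coordinate, the cells are disjoint and $\rho^i\lesssim|y|\lesssim\rho^i$ on each. On $\mathcal C(i,h,g)$, set
$$F(y)=\rho^{i+1}\theta_{h\circ g}b-\rho^i\theta_h\Phi^gb-E_{h,g}\big(y-\rho^i\theta_hC\Phi^gb\big).\tag{7}$$
We say that this jump *reads* level $i$ and *writes* the marker $(i+1,h\circ g)$. Its three terms insert the new marker, remove the old one, and correct the remaining error.

For $y\ne0$ outside all cells, set
$$F(y)=Ub,\qquad U\in\Lambda^{\mathbb Z},\qquad\Lambda|y|\le U<\Lambda^2|y|.\tag{8}$$
This jump is a *kick*. It reads nothing and writes $(i,\emptyset)$, where $U=\rho^i$. Finally, $F(0)=0$. The map $F$ is piecewise affine, and $|F(y)|\le|y|/\varepsilon$.

*Choice of $\rho$.* We must prevent cancellation between different levels. Choose times $t_0<\dots<t_d$ in $[0,L]$. For each $l=0,\dots,d$, choose one of the polynomials
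$$\theta_h\big(\chi a_l\varphi_g+\psi_l\Phi^gb\big)X^i-\theta_{h\circ g}(\psi_lb)X^{i+1},\qquad-(\psi_lb)X^i,\qquad0,\tag{9}$$
with any $h$, $g$, $\chi\in\{0,1\}$, and $0\le i<R$. Add them and delete all powers $X^R$ and higher. The resulting family $\mathcal P$ has $\lesssim1$ members and does not depend on $\rho$.

Let $Z'$ be the total number of roots of its nonzero members. Given $\rho_0\le H^{-c_0}$, choose $\rho\in[\rho_0/2,\rho_0]$ at distance at least $\rho_0/(8Z'+8)$ from every root $\zeta$. Then
$$\rho+|\zeta|\le2\rho+|\rho-\zeta|\lesssim|\rho-\zeta|.$$
Factoring $P=\sum_ip_iX^i$ over its roots gives
$$\sum_i|p_i|\rho^i\lesssim|P(\rho)|\qquad\text{for all }P\in\mathcal P.\tag{10}$$

### C. Stability analysis

**Theorem 1.** *Let Assumption 1 hold and $\Delta\notin\mathcal E$. For every $\nu_d>1$ and $\lambda\in(0,1)$, the parameters of (7)–(8) can be chosen so that, for every $\kappa_d$, all solutions of (2) under Assumption 2 satisfy*
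$$|x_q|\le\Omega\lambda^q|x_0|.$$
*The constant $\Omega$ depends on $\kappa_d$, but not on $x_0$ or the attack. For almost every $\Delta$, one can take*
$$\log(1/\varepsilon)\le\gamma'\,\frac{1+\log(1/\lambda)}{1-1/\nu_d},\tag{11}$$
*where $\gamma'$ depends only on the plant and $\Delta$.*

Since $F$ is linearly bounded, a bound of the same form holds between sampling instants.

For the proof, consider a *block* of at most $L$ consecutive periods. Call its successful periods *steps*. Let $t_0<t_1<\cdots$ be their times, measured from the start of the block. At step $j$, let $z_j$ be the state, $\hat y_j$ the received output, and $v_j=F(\hat y_j)$. Let $z_j^+$ be $\Phi^{-1}$ times the state one period later. Since $LH\varepsilon\le1/2$, (2) gives
$$z_j^+=z_j+v_j+O(\varepsilon|z_j|),\qquad z_{j+1}=\Phi^{t_{j+1}-t_j}z_j^++O(\varepsilon|z_j^+|).\tag{12}$$

If step $j$ writes $(i,h)$, its *error* is $e_j=z_j^+-\rho^i\theta_hb$. Step $j+1$ is then called *truthful* if $\hat y_{j+1}\in\mathcal C(i,h,g)$, where $g=t_{j+1}-t_j$ is the actual gap. In that case, (7) and (12) give
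$$e_{j+1}=T_{h,g}e_j+O(\varepsilon|z_j^+|).\tag{13}$$
Step $j$ is *locked* if it writes $(i,\emptyset)$ and $|e_j|\le\rho^{i+K}$.

**Lemma 2.** *If step $j$ is locked at level $i$, then all later steps of the block are truthful, and $|z_{j+l}^+|\lesssim\rho^{i+l}$.*

*Proof.* We show by induction on $l\le n$ that $|e_{j+l}|\lesssim\rho^{i+K}$, which implies $|z^+_{j+l}|\lesssim\rho^{i+l}$. Suppose this holds for some $l<n$. The next output then differs from the center of the correct cell by $O(\rho^{i+K})$. That cell has radius $\rho^{i+l+R}$, and $K\ge l+R+1$. Hence the next step is truthful, and (13) continues the induction.

After $n$ steps, (6) removes the contribution of $e_j$ and leaves $|e_{j+n}|\lesssim\varepsilon\rho^i\le\rho^{i+K+R}$. Since $R>n$, step $j+n$ is locked at level $i+n$, and the argument repeats. ∎

The next lemma is the main step. Its bound does not depend on $L$.

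**Lemma 3.** *If $z_0\ne0$ and the block has at least $3N$ steps, then one of the first $3N$ steps is locked.*

*Proof.* Suppose that none is.

*1) Selecting a scale.* Let $s_j=\rho^i$ if step $j$ reads level $i$, let $s_j=U$ for a kick, and let $s_j=0$ if $\hat y_j=0$. In all cases $|\hat y_j|,|v_j|\lesssim s_j$. For a read, we also have $s_j\lesssim|z_j|$. Inverting $\mathcal O$ over the first $n$ steps and using (12) gives
$$|z_0|\lesssim\max_{j<n}s_j.\tag{14}$$

Let $U$ be the largest kick in the first $3N$ steps, first used at step $j_1$. If there is no kick, put $U=0$ and $j_1=3N$. If there is one, all earlier kicks are at most $U/\Lambda$, so $|z_{j_1}|\lesssim|z_0|+U/\Lambda$. Step $j_1$ is not locked, so $\rho^KU<2|z_{j_1}|$. Hence $U/\Lambda\lesssim\rho(|z_0|+U/\Lambda)$, which gives $U/\Lambda\le|z_0|$.

It follows that $s_j$, $|z_j|$, and $|z_j^+|$ are $\lesssim|z_0|$ for $j<j_1$, and $\lesssim|z_0|+U$ for all $j<3N$. If $j_1\ge2N$ or $U\le|z_0|$, let $j_0<n$ attain the maximum in (14). Otherwise, let $j_0=j_1$. In either case,
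$$s_j,\ |z_j|,\ |z_j^+|\lesssim s_{j_0}\qquad(j_0\le j\le j_0+N).$$
The nonzero $s_j$ are powers of $\rho$, so $s_j\le s_{j_0}$ in this range. Renumber these steps $0,\dots,N$ and divide all signals by $s_{j_0}$. Now all levels are nonnegative, all states are $O(1)$, and step 0 writes level 0 or 1.

*2) Separating the levels.* Take any $d+1$ consecutive steps in this range, indexed for the moment by $l=0,\dots,d$. By (3) and (12),
$$\sum_{l=0}^d(a_l\,rz_l-\psi_lv_l)=O(\varepsilon).\tag{15}$$
Up to $O(\rho^R)$, a read contributes the first polynomial in (9), with $\chi=1$ and $X=\rho$. A kick contributes the second, because its output is at most $1/\Lambda\le\rho^R$. A zero output contributes the third. Thus $|P(\rho)|\lesssim\rho^R$ for the corresponding $P\in\mathcal P$, and (10) yields
$$|p_i|\lesssim\rho\qquad(0\le i<R).\tag{16}$$
This has two consequences for each level $i<R$.

**(A)** *If step $j\le N-d$ writes level $i$, then one of the steps $j+1,\dots,j+d$ reads level $i$.*

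Otherwise, on the steps $j,\dots,j+d$, we would have $p_i=-\sum_{l\in I}\theta_{h_l}\psi_lb$ with $0\in I\subset\{0,\dots,d-1\}$. This contradicts (5) and (16).

**(B)** *Let $d-1\le j<N$. If step $j$ writes $(i,h)$ and none of the preceding $d-1$ steps reads or writes level $i$, then step $j+1$ is truthful.*

Use the steps $j-d+1,\dots,j+1$, and let $g=t_{j+1}-t_j$. Since $\psi_d=0$ and $\psi_{d-1}b=a_d\varphi_g$,
$$p_i=a_d(\theta_{h'}\varphi_{g'}-\theta_h\varphi_g).$$
The first term is present only if $\hat y_{j+1}$ lies in a cell $\mathcal C(i,h',g')$. By (4) and (16), it must be present, with $(h',g')=(h,g)$.

*3) Finding a truthful run.* The $N+1$ steps read at most $N+1$ levels. Hence some level $m\in\{1,\dots,N+2\}$ is never read, and $m<R$. Call the levels up to $m$ *visible*. A step that reads a visible level also writes a visible level.

Call a step a *record* if it writes a visible level larger than every visible level written before. That level has not been written before. Nor has it been read before, since the read would have written a larger visible level. By (B), a record at step $j$ with $d-1\le j<N$ is followed by a truthful step, which is again a record.

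Step 0 writes a visible level. Let $i$ be the largest visible level written in steps $0,\dots,d-1$. By (A), some step up to $2d-1$ reads $i$ and writes $i+1$. The first step that writes a visible level above $i$ is therefore a record, and it lies between $d$ and $2d-1$. Consequently, all steps $2n,\dots,N$ are truthful.

One of the steps $2n,\dots,3n-1$ writes the empty word. By (6) and (13), the error $n$ steps later is $O(\varepsilon)=O(\rho^{K+R})$. That step writes the empty word at a level below $R$, so it is locked. This is a contradiction. ∎

*Proof of Theorem 1.* Consider a block that starts at $q$, has length $\ell\le L$, and contains $s$ steps. We claim that
$$|x_{q+\ell}|\le\rho^{\,s-c}|x_q|,\qquad c=c(n).\tag{17}$$
If the state reaches zero, it stays there. Otherwise, by (12), each step and each gap multiplies the norm by a factor $\lesssim\Lambda^2$. This proves (17) for $s<3N$.

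For $s\ge3N$, Lemma 3 gives a locked step $j<3N$. Since $|b|\gtrsim1$, its level satisfies $\rho^i\lesssim|z_j^+|\lesssim\Lambda^{6N}|x_q|$. Lemma 2 then gives $|x_{q+\ell}|\lesssim\rho^{i+s-1-j}$, and (17) follows.

Because $c$ does not depend on $L$, we may choose $L=\lceil2c/\beta\rceil$. Multiplying (17) over consecutive blocks and using Assumption 2 gives
$$|x_q|\le\rho^{\,S(q)-c(q/L+1)}|x_0|\le\rho^{\,\beta q/2-\kappa_d-c}|x_0|.\tag{18}$$
Taking $\rho_0=\min\{H^{-c_0},\lambda^{2/\beta}\}$ proves the stability bound. Finally, $H\le e^{\gamma L}$ and $\varepsilon=\rho^{2K+2}$ give (11). ∎

*Remark 1.* Suppose instead that $|\xi_q|,|w_q|\le\varepsilon|x_q|/2+\bar w$. In each block, either (2) holds throughout or $|x|\le2\bar w/\varepsilon$ at some time. Hence (17) holds with an added term proportional to $\bar w$. Input-to-state stability follows if the duration bound holds on every interval, as in [2].

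## IV. Finite Data Rate without Synchronization

A logarithmic quantizer has infinitely many levels. With a finite alphabet, some memory is unavoidable, by the argument of Delchamps [19]. Indeed, if only finitely many jumps are available and $x_q\to0$, then the applied jumps are eventually zero. For an unstable plant, this confines $x_0$ to countably many translates of a proper subspace. We show that one integer at the decoder is enough.

### A. Encoder and decoder

The *encoder* is a fixed function of the current output. If $y\in\mathcal C(i,h,g)$, it sends $(i\bmod R,\,h,\,g,\,\zeta)$. Here $\zeta$ is $\rho^{-i}y-\theta_hC\Phi^gb$, rounded toward zero on the grid $\varepsilon\mathbb Z^{n_y}$. Otherwise, it sends a special symbol. The alphabet size $M$ satisfies
$$M\le1+RnL^n(3/\varepsilon)^{n_y}.\tag{19}$$

The controller forwards the symbol to the *decoder* at the actuator, which stores an integer $k$. Put $J=K+N+1$. When a packet arrives, the decoder acts as follows.

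- **Accept.** If the packet is $(k\bmod R,h,g,\zeta)$, apply $v=\rho^k(\rho\theta_{h\circ g}b-\theta_h\Phi^gb-E_{h,g}\zeta)$, and then increase $k$ by one.
- **Restart.** Otherwise, decrease $k$ by $J$, and then apply $v=\rho^kb$.

When no packet arrives, $k$ is unchanged. The encoder knows neither $k$, the input, nor the attack.

### B. Stability analysis

**Theorem 2.** *Let Assumption 1 hold and $\Delta\notin\mathcal E$. For every $\nu_d>1$ and $\lambda\in(0,1)$, the parameters can be chosen so that, under Assumption 2, system (1) with this encoder and decoder satisfies*
$$\max\{|x_q|,\mu_q\}\le\Omega\lambda^q\max\{\mu_0,|x_0|^2/\mu_0\},\qquad\mu_q:=\rho^{k_q},$$
*for all $x_0\in\mathbb R^n$ and $k_0\in\mathbb Z$. The constant $\Omega$ depends on $\kappa_d$, but not on $x_0$, $k_0$, or the attack. For almost every $\Delta$, one can take*
$$\log M\le\gamma''\,\frac{1+\log(1/\lambda)}{1-1/\nu_d},$$
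*where $\gamma''$ depends only on the plant and $\Delta$.*

*Proof.* We again work within one block. After each step, the counter equals the level just written. A truthful step is therefore accepted, and its jump agrees with (7) up to $O(\varepsilon\rho^k)$. Thus (13) holds with this remainder, and Lemma 2 remains valid.

*1) Any $N$ consecutive accepted steps include a locked one.* Number them $0,\dots,N-1$, and rescale so that the counter before step $j$ equals $j$. The output at step $j$ lies in a cell of some level $i_j\equiv j\pmod R$. These levels are distinct.

Suppose the least of them, $i_j$, is negative. Then all other outputs and all jumps are $O(\rho^{i_j+1})$. Inverting $\mathcal O$ over $n$ other steps shows that the states are $O(\rho^{i_j+1})$ too. This is impossible, because the output at step $j$ is $\gtrsim\rho^{i_j}$. Hence, for each $j$, either $i_j=j$ or $i_j\ge R$.

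In (15), step $j$ now contributes the first polynomial of (9) with $i=j$. Here $\chi=1$ if $i_j=j$, and $\chi=0$ otherwise. So (16) holds. Only steps $j$ and $j+1$ contribute to level $j+1$. For $d-1\le j<N-1$, the computation in (B) therefore shows that step $j+1$ is truthful. As at the end of Lemma 3, a complete cycle of $n$ truthful steps produces a lock.

*2) A block estimate.* Put $V=\max\{|x|,\mu\}$ and $W=V^2/\mu$. Let a bar denote values at the start of the block. Consider the steps up to and including the first lock, or all steps if there is no lock.

By part 1, each run of accepted steps has length at most $N$. Among the first $j$ steps, at least $(j-N)/(N+1)$ are thus restarts. Since $J+1\ge2(N+1)$, after $j$ steps we have
$$\mu\ge\rho^{2N-j}\bar\mu.\tag{20}$$

At a restart with new value $\mu'$, every earlier value of $\mu$ in the block is at most $\rho^{J-N}\mu'=\rho^{K+1}\mu'$. There have been at most $L$ jumps, so the state $z$ before the restart satisfies
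$$|z|\lesssim\bar V+\rho^{K+1}\mu'.$$
If the restart is not locked, then $|z|>\rho^K\mu'$, and hence $\mu'\lesssim\rho^{-K}\bar V$. A locked restart adds one further factor $\rho^{-J}$. Therefore $V\lesssim\rho^{-K-J}\bar V$ up to and including the first lock. Together with (20), this gives
$$W\lesssim\rho^{\,j-2(N+K+J)}\bar W .$$

After the lock, Lemma 2 gives $\mu\le W\lesssim\mu$, and each step multiplies $\mu$ by $\rho$. So $W$ satisfies (17), with a new constant $c(n)$. Choose $L$ and $\rho$ as in Theorem 1. Then (18) holds for $W$, and $V\le W$ gives the stability bound. The bound on $M$ follows from (19). ∎

*Remark 2.* The order $1/(1-1/\nu_d)$ cannot be improved if $\Phi$ has an eigenvalue outside the unit circle. This follows from the standard volume argument [18]; see also [4]. Let $\mathsf h=\sum_i\log\max\{1,|\lambda_i(\Phi)|\}$, and take the admissible attack with $S(q)=\lceil\beta q\rceil$. Any deterministic scheme, even with ACKs and unlimited memory, produces at most $M^{S(q)}$ input sequences up to time $q$. For each sequence, the initial unstable components that it brings into a fixed ball have volume at most a constant times $e^{-\mathsf hq}$. Keeping a ball of initial states uniformly bounded thus requires $\log M\ge\mathsf h/\beta$.

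## V. Examples

### A. Linear memoryless laws are insufficient

Without quantization, the controller of [1] is the law $F(y)=-Gy$, where $G$ is its observer gain. Take $n=2$ and $n_y=1$, and let both eigenvalues $\lambda_1,\lambda_2$ of $\Phi$ have modulus at least 6.

To tolerate $\nu_d=2$, the loop must be stable both without attack and when every second period is blocked. So $\Phi^g(I-GC)$ must be Schur stable for $g=1,2$. Writing $\tau_g$ for its trace, we get $|\tau_1|,|\tau_2|<2$ and $|\det(I-GC)|<1/36$. By the Cayley–Hamilton theorem,
$$|\tau_0|=\frac{|(\lambda_1+\lambda_2)\tau_1-\tau_2|}{|\lambda_1\lambda_2|}<\frac{26}{36}.$$
However, $\tau_0=1+\det(I-GC)>35/36$. Hence no gain $G$ works. For the same plant with $\Delta\notin\mathcal E$, Theorem 1 handles any given fraction below one.

### B. The law must depend on the attack fraction

Let $\Phi$ be a planar rotation by an irrational multiple of $\pi$, scaled by $\alpha>1$, and let $C=(1,0)$. We use Euclidean norms here. Suppose $F$ satisfies the stability bound of Theorem 1 in the absence of attacks. Taking $x_0=(y,0)$ shows that $|F(y)|\le G|y|$ for some $G>0$.

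The rotation has dense orbits on the circle. By compactness, there is $T\ge2$ such that every $z$ admits $g\le T$ with
$$\alpha^g\ge4,\qquad|C\Phi^gz|\le|\Phi^gz|/(2G).$$
The attacker waits for such a time, lets one packet through, and repeats. Each jump leaves at least half of the norm, so the norm at least doubles in every round. This attack satisfies Assumption 2 with $\kappa_d=1$ and $1/\nu_d=1-1/T$. Hence no single memoryless law satisfies Theorem 1 for all $\nu_d>1$.

## VI. Conclusions

Under the multirate protocol of [1], and outside a countable set of sampling periods, memory is not needed to tolerate any given DoS fraction below one. Static logarithmic quantizers suffice. With a finite alphabet, one unsynchronized counter suffices, and the packet length has optimal order for exponentially unstable plants at almost every period.

These are existence results with explicit constructions. The gains, overshoot, and required precision are large, and the best constant in the packet length is not determined. Some sampling periods must be excluded, because periodic losses can hide a mode [15]. The exact memoryless tolerance at those periods, and at lower input rates, is left open.
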